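\documentclass[reqno]{amsart}
\usepackage{amssymb,amsmath,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hb}{\widehat\beta}
\DeclareMathOperator{\re}{Re}

\title[Early vaccination under an ICU constraint]{Optimality of early vaccination for Kermack--McKendrick epidemics with an ICU constraint: a threshold at four stages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study vaccination at a bounded per capita rate, with a linear cost, in the Kermack--McKendrick model with age of infection. The occupancy of intensive care units (ICU) is the convolution of the incidence with a unimodal profile, and it must stay below a given capacity. Suppose that the generation time is a sum of at most four independent exponential times, or has a gamma law with shape between $1$ and $4$, or arises from an exponential latent period followed by a general infectious period. We prove that bringing vaccination forward never raises the peak of the occupancy, nor any convex increasing cost of it. Every optimal control is then a single campaign at the maximal rate, starting at once. On the infinite horizon with linear costs it is unique and obeys an explicit stopping rule. The number four is sharp. With five or more stages, or a gamma shape larger than $4$, and a large enough reproduction number, there are ICU profiles and data for which every optimal control begins by waiting and contains at least any prescribed number of separate campaigns.
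\end{abstract}

\maketitle

\section{Introduction}

When intensive care beds are scarce during an outbreak, a planner has to decide both how much to vaccinate and when. The usual advice is to start immediately and at the highest possible rate. This paper asks for which infections that advice is correct.

For the SIR model without state constraints, the optimality of a single initial campaign is classical (\cite{MW,Beh,HD}). Early vaccination also minimizes the final toll in multigroup and age-structured SIR models (\cite{PD,ADP}), whereas waiting can shorten the time to eradication (\cite{BBSG,PJK}). ICU constraints have been analyzed for non-pharmaceutical interventions in \cite{MSW,AFG,FG}. For vaccination, Della Rossa, Freddi and Goreac \cite{DFG} proved three facts about the SIR model with a bound on the prevalence. No vaccination policy makes a safe epidemic unsafe, maximal vaccination is feasible whenever any policy is, and the optimal controls on long enough finite horizons consist of one initial campaign. See \cite{CFFGL} for an SIRS model.

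The arguments of \cite{DFG} are planar. In the SIR model a person is most infectious, and most likely to occupy a bed, at the instant of infection. In reality both effects are delayed, and this matters for a constraint on a peak, because fewer infections can still give a higher peak if they are more concentrated in time. Viability for a delayed SIR model is studied in \cite{BDF}, and first order conditions for an age of infection model without state constraints are derived in \cite{DIMM}. We know of no result on the structure of optimal vaccination under an ICU constraint in such models.

We consider the general model of Kermack and McKendrick \cite{KM},
\begin{equation}\label{model}
\begin{cases}
s'(t)=-j(t)-v(t)s(t),\qquad j(t)=s(t)\Lambda(t),\qquad s(0)=s_0,\\[1ex]
\displaystyle\Lambda(t)=\int\beta(t+a)\,\mu(da)+\int_0^t\beta(t-u)j(u)\,du,\\[2ex]
\displaystyle h(t)=\int b(t+a)\,\mu(da)+\int_0^tb(t-u)j(u)\,du.
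\end{cases}
\end{equation}
Here $s$ is the density of susceptibles, $j$ the incidence, $\Lambda$ the force of infection, $h$ the ICU occupancy and $v(t)\in[0,v_M]$ the vaccination rate. A person infected $a$ time units ago has mean infectivity $\beta(a)$ and occupies a bed with probability $b(a)$. The measure $\mu$ records the ages of the infections that precede the initial time. The reproduction number is $R=\int_0^\infty\beta$, and $\beta/R$ is the density of the generation time. Given $T\in(0,\infty]$, the problem is
\begin{equation}\label{OCP}
\text{minimize}\quad J(v)=\int_0^T\lambda_vv(t)+f(h(t))\,dt\quad\text{subject to}\quad h\le h_M\text{ on }[0,T).
\end{equation}
The problem of \cite{DFG} corresponds to $b(a)=e^{-\gamma a}$, $\beta$ proportional to $b$, $\mu=i_0\delta_0$ and a linear $f$.

Section~\ref{sec:qual} collects basic properties of \eqref{model}. In Section~\ref{sec:comp} we introduce a class $\cK$ of kernels $\beta$. It contains the kernels of SIR models with any infectious period of finite mean, with or without an exponential latent period. It also contains the generation times that are sums of at most four independent exponential times, and the gamma laws with shape $\alpha\in[1,4]$. For $\beta\in\cK$ and unimodal $b$, we prove that a control whose cumulative effort is larger at all times does not give a higher peak, nor a larger convex increasing cost of the occupancy (Theorem~\ref{thm:flat}). The proof shows that additional vaccination postpones the epidemic by a delay that can only grow with time. For gamma laws the number four enters through Schoenberg's theorem \cite{Sch} that $|x|^{\alpha-2}$ is conditionally negative definite for $2<\alpha\le4$.

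In Section~\ref{sec:ocp} we deduce that the three facts above hold for all $\beta\in\cK$, on every finite or infinite horizon (Theorem~\ref{thm:one}). For $T=\infty$ and linear $f$ we also prove uniqueness and determine the switching time (Theorem~\ref{thm:stop}). Pontryagin's principle is not used.

Section~\ref{sec:many} shows that the picture changes beyond four stages. If $\beta$ is log-concave and the Euler--Lotka equation has a nonreal root with positive real part, then for suitable log-concave $b$ and suitable data all optimal controls wait before they start, and the number of campaigns can be made arbitrarily large (Theorem~\ref{thm:many}). Hence, for a gamma generation time with shape $\alpha\ge1$, a single initial campaign is optimal for all reproduction numbers, profiles and data if and only if $\alpha\le4$. For a sum of $n$ exponential times the condition is $n\le4$ (Corollary~\ref{cor:four}). Almeida, Ducasse and Paparelli \cite[Remark 1.2]{ADP}, whose objective is the number of casualties, expected that immediate vaccination could fail to be optimal in variants of the SIR model.

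\smallskip
\textbf{Notation}. We write $k*g$ for the convolution of functions that vanish on $(-\infty,0)$, so that $1*g$ is the primitive of $g$. We set $e_p(t)=e^{pt}$ and $\hb(p)=\int_0^\infty e^{-pa}\beta(a)\,da$. The set of controls is $\cV=L^\infty((0,\infty);[0,v_M])$, and a capital letter denotes the cumulative effort, $V=1*v$. We write $h^v$ when the control has to be specified. We often use that a linear Volterra equation with nonnegative kernel and nonnegative forcing has a nonnegative solution.

\section{Qualitative analysis of the trajectories}\label{sec:qual}

The following hypotheses are in force throughout.

\begin{assumption}\label{ass}
The functions $\beta$ and $b$ are bounded, continuous and integrable on $[0,\infty)$, and positive on $(0,\infty)$. The profile $b$ is unimodal: for some $a_*\ge0$ it is nondecreasing on $[0,a_*]$ and nonincreasing on $[a_*,\infty)$. The measure $\mu$ on $[0,\infty)$ is positive, finite and nonzero. The constants $s_0,v_M,h_M,\lambda_v$ are positive. The function $f\in C^1([0,\infty))$ is convex, $f(0)=0$, and $f$ is either zero or strictly increasing.
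\end{assumption}

\begin{lemma}\label{lem:wp}
For every $v\in\cV$, system \eqref{model} has a unique continuous solution on $[0,\infty)$. The functions $\Lambda,j,h$ are bounded, integrable and positive on $(0,\infty)$, and $s$ is positive and Lipschitz with $s'<0$ a.e. For finite $T$, the maps $V\mapsto j$ and $V\mapsto h$ extend, near each cumulative effort, to $C^1$ maps of $C([0,T])$ into itself.
\end{lemma}

\begin{proof}
With $\Lambda_0(t)=\int\beta(t+a)\mu(da)$, the system reduces to
\[
\Lambda=\Lambda_0+\beta*(s\Lambda),\qquad s=s_0e^{-V-1*\Lambda}.
\]
The contraction principle gives local existence and uniqueness. Regarding $s$ as a coefficient, we get $\Lambda\ge\Lambda_0$. Since $j\le-s'$, we have $\int j\le s_0$, which gives the bounds, global existence and integrability. The linearization in $\Lambda$ is the identity minus a Volterra operator with bounded kernel. It is therefore invertible, and the implicit function theorem applies.
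\end{proof}

Let $\iota$ be the measure of infection times, that is, the image of $\mu$ under $a\mapsto-a$ plus $j(u)\,du$ on $(0,\infty)$. Then $h(t)=\int b(t-u)\,\iota(du)$. The infectivity still to be exerted by those infected up to time $t$ is
\[
P(t)=\int_{(-\infty,t]}\int_{t-u}^\infty\beta(a)\,da\;\iota(du)>0.
\]
By Fubini's theorem,
\begin{equation}\label{eq:P}
\int_t^\infty\Lambda=P(t)+R\int_t^\infty j,\qquad P'=Rj-\Lambda .
\end{equation}

\begin{lemma}\label{lem:tail}
For every $v\in\cV$ and $\eps>0$ there are $T_1,\delta>0$ such that $h^{\tilde v}\le\eps$ on $[T_1,\infty)$ whenever $\tilde v\in\cV$ and $|\widetilde V-V|\le\delta$ on $[0,T_1]$.
\end{lemma}

\begin{proof}
By \eqref{eq:P} we have $\int_0^\infty\Lambda\ge P(0)+Rs(\infty)\int_0^\infty\Lambda$, so $Rs(\infty)<1$. Also $P(t)\to0$. Choose a time $T_0$ at which
\[
Rs<1\qquad\text{and}\qquad\|b\|_\infty\frac{sP}{1-Rs}<\frac\eps2 .
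\]
Both inequalities persist for $\tilde v$ if $\widetilde V$ is close to $V$ on $[0,T_0]$. For such a control, \eqref{eq:P} gives $\int_{T_0}^\infty j\le s(T_0)\big(P(T_0)+R\int_{T_0}^\infty j\big)$, so the infections after $T_0$ contribute less than $\eps/2$ to $h$. The earlier ones contribute at most $(s_0+\int d\mu)\sup_{a\ge t-T_0}b(a)$, which tends to zero as $t\to\infty$.
\end{proof}

\begin{lemma}[first variation]\label{lem:var}
Let $T<\infty$, $v\in\cV$ and $W\in C([0,T])$, and let a dot denote the derivative with respect to $V$ in the direction $W$. Put $c=-1*\dot j$ and $z=\beta*c$. Then $-1*\dot h=b*c$ and
\begin{equation}\label{eq:var}
c=sz+m,\qquad\text{where}\quad m=1*(jW+vsz).
\end{equation}
If $W\ge0$, then $z\ge0$ and $m'\ge jW$.
\end{lemma}

\begin{proof}
We have $\dot h=b*\dot j$ and $1*\dot\Lambda=-z$. Differentiating $j=s_0e^{-V-1*\Lambda}\Lambda$ gives $c'=sz'+jW-jz$, while $(sz)'=sz'-jz-vsz$. Subtracting yields \eqref{eq:var}. Thus $z=\beta*\big(sz+1*(vsz)\big)+\beta*1*(jW)$, which proves the last assertion.
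\end{proof}

\section{A comparison principle for the ICU occupancy}\label{sec:comp}

\begin{defn}
A kernel $\beta$ as in Assumption~\ref{ass} belongs to $\cK$ if it is a positive multiple of a function of one of the following types.
\begin{enumerate}[label=\textup{(K\arabic*)},leftmargin=*]
\item A nonincreasing function, or $e_{-\sigma}*F$ with $\sigma>0$ and $F\ge0$ nonincreasing and integrable on $(0,\infty)$.
\item $e_{-\sigma_1}*\dots*e_{-\sigma_n}$, with $n\le4$ and $0<\sigma_1\le\dots\le\sigma_n$.
\item $e^{-\sigma a}\int_0^a\chi$, where $\sigma>0$, $\chi$ is continuous, $\chi(0)=0$, and
\begin{equation}\label{eq:cnd}
\iint\chi(|x-y|)\,\nu(dx)\,\nu(dy)\le0
\end{equation}
for every compactly supported finite signed measure $\nu$ on $\R$ with total mass zero.
\end{enumerate}
\end{defn}

\begin{remark}\label{rem:gamma}
Type (K1) covers an arbitrary infectious period with survival function $F$ and finite mean, possibly preceded by an exponential latent period. The gamma kernel $a^{\alpha-1}e^{-\sigma a}$ is of type (K1) for $1\le\alpha\le2$, and of type (K3) for $2<\alpha\le4$. Indeed, $\chi(x)=x^q$ satisfies \eqref{eq:cnd} for $0<q\le2$ (\cite{Sch}). For $q<2$ this holds because $|x|^q$ is a positive multiple of $\int_0^\infty(1-\cos\omega x)\,\omega^{-1-q}\,d\omega$, and the case $q=2$ follows in the limit.
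\end{remark}

\subsection{The delay property}

In Lemma~\ref{lem:var}, $z$ is the decrease of the cumulative force of infection. So $z/\Lambda$ is the delay with which the perturbed epidemic reaches a given cumulative force. We want to show that this delay is nondecreasing, which is a question about linear equations.

\begin{defn}\label{def:delay}
Let $k$ be continuous on $[0,\infty)$ and positive on $(0,\infty)$. We say that $k$ has the \emph{delay property} if the following holds for all $a>0$ and $T<\infty$. Let $s$ and $m$ be Lipschitz on $[0,T]$, with $s>0$, $m(0)=0$, and $s'<0\le m'$ a.e. Then the solutions of
\[
z=k*(sz+m),\qquad\ell=k(\cdot+a)+k*(s\ell)
\]
have a nondecreasing ratio $z/\ell$.
\end{defn}

The next lemma reduces this pointwise property to an integral inequality. Inequalities of this kind are familiar from the energy method for Volterra equations (see \cite{GLS}).

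\begin{lemma}\label{lem:crit}
Let $k\in C^1([0,\infty))$ be nondecreasing and positive on $(0,\infty)$, with $k(0)=0$. Suppose that, for every continuous $\kappa$ and every $\tau_1>0$, the function $y=k+k*\kappa$ satisfies
\begin{equation}\label{eq:energy}
y'(\tau_1)=0\quad\Longrightarrow\quad\int_0^{\tau_1}\kappa\,y'\le0 .
\end{equation}
Then $k$ has the delay property.
\end{lemma}

\begin{proof}
Fix $t\in(0,T]$ and put $\rho=\ell'(t)/\ell(t)$. Since $\ell'=k'(\cdot+a)+k'*(s\ell)$, we have $\rho\ge0$. We must prove that $z'(t)-\rho z(t)\ge0$.

\emph{Step 1: the adjoint equation.} Let $S(\tau)=s(t-\tau)$ for $\tau\in[0,t]$ and $S(\tau)=0$ for $\tau>t$. Thus $S'>0$ a.e.\ on $(0,t)$. Let $g$ be the continuous solution on $[0,\infty)$ of
\[
g=k'-\rho k+k*(Sg),
\]
and put $\Psi=1*g$. If $c$ is continuous and $n=c-s\,(k*c)$, then
\[
(g*n)(t)=\big((g-k*(Sg))*c\big)(t)=\big((k'-\rho k)*c\big)(t).
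\]
Taking $c=sz+m$, for which $n=m$, we get
\begin{equation}\label{eq:dual1}
z'(t)-\rho z(t)=(g*m)(t)=(\Psi*m')(t).
\end{equation}
Taking $c=s\ell$, for which $n=s\,k(\cdot+a)$, we get
\begin{equation}\label{eq:dual2}
0=\ell'(t)-\rho\ell(t)=(k'-\rho k)(t+a)+\int_0^tk(t+a-\tau)S(\tau)g(\tau)\,d\tau=g(t+a).
\end{equation}
By \eqref{eq:dual1} it suffices to show that $\Psi>0$ on $(0,t]$.

\emph{Step 2: a first zero of $\Psi$.} We have $\Psi=k+k*\big(-\rho+1*(Sg)\big)$. As $k$ is nondecreasing, $\Psi(\tau)\ge k(\tau)(1-O(\tau))>0$ for small $\tau>0$. Suppose that $\Psi$ has a first zero $\tau_0\in(0,t]$, and define
\[
\kappa(\tau)=-\rho+\int_0^{\min\{\tau,\tau_0\}}Sg,\qquad y=k+k*\kappa .
\]
Then $y=\Psi$ on $[0,\tau_0]$, so $y(\tau_0)=0$ and $y'(\tau_0)\le0$. An integration by parts gives $\kappa(\tau_0)=-\rho-\int_0^{\tau_0}S'\Psi\le0$.

We claim that $y'<0$ on $[\tau_0,\infty)$. Otherwise let $\tau_1\ge\tau_0$ be the first zero of $y'$ in that interval. Then $y(\tau_1)\le0$, and two integrations by parts give
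\[
\int_0^{\tau_1}\kappa\,y'=\kappa(\tau_0)y(\tau_1)-\int_0^{\tau_0}S\Psi\Psi'
=\kappa(\tau_0)y(\tau_1)+\frac12\int_0^{\tau_0}S'\Psi^2>0 .
\]
This contradicts \eqref{eq:energy} and proves the claim.

\emph{Step 3: conclusion.} Since $y'=k'-\rho k+k*(1_{[0,\tau_0]}Sg)$, for $\tau\ge\tau_0$ we have
\[
g(\tau)=y'(\tau)+\int_{\tau_0}^\tau k(\tau-x)S(x)g(x)\,dx .
\]
The kernel is nonnegative and the forcing is negative, so $g<0$ on $[\tau_0,\infty)$. This contradicts \eqref{eq:dual2}.
\end{proof}

\begin{prop}\label{prop:delay}
Every $\beta\in\cK$ has the delay property.
\end{prop}

\begin{proof}
The property is preserved by locally uniform limits, and by positive multiples, which can be absorbed in $s$ and $m$. Moreover, if $\sigma\ge0$ and the product $e_\sigma\beta$ has the property, then so does $\beta$. Indeed, $e_\sigma z$ and $e^{\sigma a}e_\sigma\ell$ solve the equations with kernel $e_\sigma\beta$ and source $e_\sigma m$, and this source is still nondecreasing.

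\emph{Type} (K1). Consider first $k=k(0)e_{-\sigma}+e_{-\sigma}*F$, with $F\in C^1([0,\infty))$ and $F'\le0\le F$. Then $k'+\sigma k=F$, so
\begin{align*}
z'+\sigma z&=k(0)(sz+m)+F*(sz+m),\\
\ell'+\sigma\ell&=k(0)s\ell+F(\cdot+a)+F*(s\ell).
\end{align*}
Put $\theta=z/\ell$ and $x=\ell\theta'=z'-\theta\ell'$. Then $\theta(0)=x(0)=0$ and
\[
x(t)=k(0)m(t)+(F*m)(t)-\theta(t)F(t+a)-\int_0^tF(t-u)(s\ell)(u)\big(\theta(t)-\theta(u)\big)\,du .
\]
Differentiating, we obtain for a.e.\ $t$
\begin{align*}
x'+\frac{F(t+a)+F*(s\ell)}{\ell}\,x={}&k(0)m'+F*m'-\theta(t)F'(t+a)\\
&-\int_0^tF'(t-u)(s\ell)(u)\big(\theta(t)-\theta(u)\big)\,du .
\end{align*}
Substitute $\theta(t)=\int_0^tx/\ell$ and $\theta(t)-\theta(u)=\int_u^tx/\ell$. Variation of constants then gives a Volterra equation for $x$ with nonnegative kernel and forcing. Hence $x\ge0$.

A general $F$ is an $L^1$ limit of smooth nonincreasing functions, obtained by averaging $F$ over right neighborhoods, and the corresponding kernels converge uniformly. A nonincreasing $\beta$ is the limit of $\beta(0)e_{-\sigma}+e_{-\sigma}*(\sigma\beta)$ as $\sigma\to\infty$.

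\emph{Type} (K2). The cases $n\le2$ are of type (K1), so let $n\in\{3,4\}$. Let $-\sigma$ be the largest zero of the derivative of $\prod_i(p+\sigma_i)$. By Rolle's theorem $\sigma_1\le\sigma\le\sigma_2$. The zeros of a polynomial and those of its derivative have the same mean, so $n\sigma\le\sum_i\sigma_i$. Therefore
\[
Q(p):=\prod_i(p+\sigma_i-\sigma)=q_4p^4+q_3p^3+q_2p^2+q_0,\qquad q_4\ge0,\quad q_3\ge0,\quad q_0\le0 .
\]
Up to a constant, $e_\sigma\beta$ equals $k=e_{\sigma-\sigma_1}*\dots*e_{\sigma-\sigma_n}$. This function is nondecreasing because its first factor is, and it is the fundamental solution of $Q(d/d\tau)$. Thus $y=k+k*\kappa$ solves $Q(d/d\tau)y=\kappa$ for $\tau>0$, with $y(0)=y'(0)=q_4y''(0)=0$. If $y'(\tau_1)=0$, integration by parts gives
\[
\int_0^{\tau_1}\kappa\,y'=-\frac{q_4}2y''(\tau_1)^2-q_3\int_0^{\tau_1}(y'')^2+\frac{q_0}2y(\tau_1)^2\le0,
\]
and Lemma~\ref{lem:crit} applies.

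\emph{Type} (K3). Take $k=1*\chi$. Testing \eqref{eq:cnd} with $\delta_0-\delta_x$ shows that $\chi\ge0$, so $k$ is nondecreasing. Given $\kappa$ and $\tau_1$, let $\nu=\delta_0+1_{[0,\tau_1]}\kappa\,dx$. For $\tau\le\tau_1$ we have $y'(\tau)=\int_{[0,\tau]}\chi(\tau-x)\,\nu(dx)$. Since $\chi(0)=0$,
\[
2\int_0^{\tau_1}\kappa\,y'=\iint\chi(|\tau-x|)\,\nu(d\tau)\,\nu(dx).
\]
Adding $A\delta_{\tau_1}$ to $\nu$ changes the right-hand side by $2Ay'(\tau_1)$. If $y'(\tau_1)=0$, we may therefore give $\nu$ total mass zero without changing the double integral. Now \eqref{eq:cnd} yields \eqref{eq:energy}, and Lemma~\ref{lem:crit} applies again.
\end{proof}

\subsection{Earlier vaccination flattens the curve}

A growing delay stretches the epidemic in time. The next lemma turns this into an inequality for $h$. The idea is that of the dispersive order of probability laws (\cite{LT}).

\begin{lemma}\label{lem:window}
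In the setting of Lemma~\ref{lem:var}, let $\beta\in\cK$ and $W\ge0$. Let $0\le t_1<t_2\le T$, and suppose that $t_1=0$ or $h(t_1)\le h(t_2)$. Then
\[
\int_{t_1}^{t_2}\dot h\le-\int_{t_1}^{t_2}b*(jW).
\]
\end{lemma}

\begin{proof}
Let $\ell_a$ be the function $\ell$ of Definition~\ref{def:delay} with $k=\beta$. By linearity $\Lambda=\int\ell_a\,\mu(da)$. By Lemma~\ref{lem:var} and Proposition~\ref{prop:delay}, we have $z(u)\ell_a(t)\le z(t)\ell_a(u)$ for $u<t$ and $a>0$, and by continuity also for $a=0$. Integrating in $a$ shows that $\theta=z/\Lambda\ge0$ is nondecreasing on $(0,T]$. Extend it by zero to $(-\infty,0]$.

Put $D(u)=b(t_2-u)-b(t_1-u)$. Since $c=j\theta+m$ and $-1*\dot h=b*c$,
\[
-\int_{t_1}^{t_2}\dot h=\int D\theta\,d\iota+\int_{t_1}^{t_2}b*m' .
\]
As $m'\ge jW$, it remains to show that $\int D\theta\,d\iota\ge0$. This is clear if $t_1=0$, because then $D\ge0$ on $(0,\infty)$. In general, unimodality implies that $D\le0$ on $(-\infty,t_1-a_*]$, that $D\ge0$ on $[t_2-a_*,\infty)$, and that $D$ is nondecreasing in between. So there is $u_0\le t_2$ such that $D\le0$ before $u_0$ and $D\ge0$ after it. Hence
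\[
\int D\theta\,d\iota\ge\theta(u_0)\int D\,d\iota=\theta(u_0)\big(h(t_2)-h(t_1)\big)\ge0 .\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:flat}
Let $\beta\in\cK$ and $T\in(0,\infty]$. Let $v,\tilde v\in\cV$ satisfy $\widetilde V\ge V$ on $[0,T)$. Then
\[
\sup_{[0,T)}h^{\tilde v}\le\sup_{[0,T)}h^v\qquad\text{and}\qquad\int_0^T\varphi(h^{\tilde v})\le\int_0^T\varphi(h^v)
\]
for every convex nondecreasing $\varphi\in C^1([0,\infty))$ with $\varphi(0)=0$. The second inequality is strict if $\varphi$ is strictly increasing and $\widetilde V\ne V$ somewhere in $[0,T)$.
\end{theorem}

\begin{proof}
Let $T<\infty$ and $W=\widetilde V-V$. For $\xi\in[0,1]$, let $j_\xi,h_\xi$ correspond to the control $v+\xi(\tilde v-v)$. For $x\ge0$, the set $\{t\in[0,T]:\varphi'(h_\xi(t))>x\}$ is relatively open. Since $\varphi'$ is nondecreasing, the endpoints $t_1<t_2$ of each of its components satisfy $t_1=0$ or $h_\xi(t_1)\le h_\xi(t_2)$. Apply Lemma~\ref{lem:window}, sum over the components and integrate in $x$. This gives
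\[
\frac d{d\xi}\int_0^T\varphi(h_\xi)=\int_0^T\varphi'(h_\xi)\,\dot h_\xi\le-\int_0^T\varphi'(h_\xi)\;b*(j_\xi W),
\]
and therefore
\[
\int_0^T\varphi(h^v)-\int_0^T\varphi(h^{\tilde v})\ge\int_0^1\!\!\int_0^T\varphi'(h_\xi)\;b*(j_\xi W)\,dt\,d\xi .
\]
The last inequality extends to $T=\infty$ by monotone convergence, since $\varphi(h)$ is integrable by Lemma~\ref{lem:wp}. This proves the integral inequality and its strict form. For the peaks, take $\varphi(x)=((x-M)^+)^2$ with $M=\sup_{[0,T)}h^v$.
\end{proof}

\section{Viability analysis and optimal controls}\label{sec:ocp}

A control is \emph{feasible} if it satisfies the constraint in \eqref{OCP}. Controls that agree a.e.\ on $(0,T)$ are identified.

\subsection{Existence of solutions}

The following result does not require $\beta\in\cK$.

\begin{prop}\label{prop:ex}
If a feasible control exists, then \eqref{OCP} has an optimal control, and its cost is finite.
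\end{prop}

\begin{proof}
If $v$ is feasible, Lemma~\ref{lem:tail} with $\eps=h_M$ shows that $v1_{[0,T_1]}$ is feasible, and this control has finite cost. A minimizing sequence has a weakly$^*$ convergent subsequence. Along it the cumulative efforts converge locally uniformly, and by Lemma~\ref{lem:wp} so do the occupancies. Thus the limit is feasible, and the costs on each bounded interval converge. Since the integrand is nonnegative, the limit is optimal.
\end{proof}

\subsection{Characterization of the optimal controls}

We write $v_\tau=v_M1_{[0,\tau]}$.

\begin{theorem}\label{thm:one}
Let $\beta\in\cK$ and $T\in(0,\infty]$.
\begin{enumerate}[leftmargin=*]
\item If the control $0$ is feasible, then every control is feasible.
\item If some control is feasible, then the constant control $v_M$ is feasible.
\item If some control is feasible, then every optimal control equals $v_\tau$ for a finite $\tau\in[0,T]$.
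\end{enumerate}
\end{theorem}

\begin{proof}
Assertions (1) and (2) follow from Theorem~\ref{thm:flat}. Let $v$ be optimal and put $\tau=v_M^{-1}\int_0^Tv$, which is finite by Proposition~\ref{prop:ex}. On $[0,T)$ the function $W=V_\tau-V$ is nonnegative, nondecreasing before $\tau$ and nonincreasing after it. By Theorem~\ref{thm:flat}, all convex combinations of $v$ and $v_\tau$ are feasible. Suppose that $W$ does not vanish identically.

\emph{Case $f$ strictly increasing.} Theorem~\ref{thm:flat} gives $J(v_\tau)<J(v)$, a contradiction.

\emph{Case $f=0$.} Choose $\tau'\in(0,\tau)$ with $W(\tau')>0$. We claim that $h^{v_\tau}(t)<h_M$ for every finite $t\in[\tau',T]$. If equality holds at $t$, apply Lemma~\ref{lem:window} to the control $v_\tau$ with $t_2=t$, and let $t_1\uparrow t$. We obtain $\dot h(t)\le-\big(b*(jW)\big)(t)<0$. Then $v_\tau-\xi(v_\tau-v)$ violates the constraint for small $\xi>0$, which is impossible. This proves the claim.

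Now let $\tau''\in(\tau',\tau)$ be close to $\tau$. The control $v_{\tau''}$ gives the same occupancy as $v_\tau$ on $[0,\tau']$. By the claim and Lemmas~\ref{lem:wp} and~\ref{lem:tail}, it also respects the constraint after $\tau'$. It costs less than $v$, a contradiction.
\end{proof}

\subsection{The switching time on the infinite horizon}

Let $s(\tau)$ and $P(\tau)$ be computed with the constant control $v_M$, and let $q(\tau)$ be the final density of susceptibles if vaccination stops at time $\tau$. By \eqref{eq:P},
\begin{equation}\label{eq:q}
\log(s/q)=P+R(s-q),\qquad0<q<s .
\end{equation}
The function $y\mapsto y-P-Rs(1-e^{-y})$ is convex and negative at $0$. So it has just one positive zero $y=\log(s/q)$, and its derivative $1-Rq$ is positive there. Hence \eqref{eq:q} determines $q$ as a smooth function of $(s,P)$. Define
\[
G=\frac{s-q}{1-Rq}.
\]

\begin{theorem}\label{thm:stop}
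Let $\beta\in\cK$, $T=\infty$ and $f(h)=\lambda_hh$ with $\lambda_h\ge0$, and suppose that a feasible control exists. Then the optimal control is unique. It equals $v_{t_\star}$, where $t_\star=\max\{t_{\rm safe},t_{\rm cost}\}$ and
\[
t_{\rm safe}=\min\{\tau\ge0:v_\tau\text{ is feasible}\},\qquad
t_{\rm cost}=\min\{\tau\ge0:\lambda_h\|b\|_{L^1}G(\tau)\le\lambda_v\}.
\]
\end{theorem}

\begin{proof}
By Theorems~\ref{thm:flat} and~\ref{thm:one} and Lemma~\ref{lem:wp}, the times $\tau$ for which $v_\tau$ is feasible form a closed half-line, and it suffices to minimize $J(v_\tau)$ over it. Up to an additive constant,
\[
J(v_\tau)=\lambda_vv_M\tau+\lambda_h\|b\|_{L^1}\Big(\int_0^\tau j+s(\tau)-q(\tau)\Big).
\]
Differentiating \eqref{eq:q} and using \eqref{eq:P}, we find $q'=v_Mq(Rs-1)/(1-Rq)$. It follows that
\[
\frac d{d\tau}J(v_\tau)=v_M\big(\lambda_v-\lambda_h\|b\|_{L^1}G\big),\qquad
(1-Rq)G'=-j-v_M\frac{(s-q)(1-R^2sq)}{(1-Rq)^2}.
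\]
The inequality between the geometric and logarithmic means, together with \eqref{eq:q}, gives $R\sqrt{sq}\le R(s-q)/\log(s/q)<1$. So $G$ is strictly decreasing, and it tends to zero because $s$ does. Hence $J(v_\tau)$ is strictly decreasing before $t_{\rm cost}$ and strictly increasing after it.
\end{proof}

\begin{remark}
The rule defining $t_{\rm cost}$ involves the kernel only through $R$ and the current value of $P$. Also, $RG-1$ has the sign of $Rs-1$. For the SIR model this explains the critical cost ratio below which, as found in \cite{DFG}, vaccination stops no later than herd immunity.
\end{remark}

\section{Optimal controls with many campaigns}\label{sec:many}

In the first two subsections we make the following hypothesis.

\begin{assumption}\label{ass:root}
The kernel $\beta$ is log-concave on $(0,\infty)$, and $\hb(p_1)=1$ for some nonreal $p_1$ with $\re p_1>0$.
\end{assumption}

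Since $\hb(\re p_1)>|\hb(p_1)|=1$, the equation $\hb(r)=1$ has a unique positive root. This root is simple, and $r>\re p_1$.

We shall work with an epidemic defined for all real times, so convolutions now extend over $(-\infty,t]$. If $k$ is positive and log-concave on $(0,\infty)$ and $t_1<t_2$, then $k(t_2-u)/k(t_1-u)$ is nondecreasing in $u<t_1$. This has two standard consequences (see \cite{Kar}).
\begin{enumerate}[label=(L\arabic*),leftmargin=*]
\item Let $u_0<t_1<t_2$, $\phi\ge0$ on $(-\infty,u_0)$ and $\phi<0$ on $(u_0,t_2)$. If $(k*\phi)(t_1)\le0$, then $(k*\phi)(t_2)<0$.
\item If $j>0$ and $\phi$ is monotone on $(-\infty,t]$, then $\big(k*(j\phi)\big)/(k*j)$ is monotone there, in the same direction.
\end{enumerate}

\subsection{The uncontrolled epidemic and its switching function}

Epidemics that emerge from $t=-\infty$ were studied by Diekmann \cite{Die}. We include a construction, since we need an expansion and some information on the shape.

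\begin{lemma}\label{lem:entire}
There is a smooth solution on $\R$ of $s'=-j$, $j=s\,(\beta*j)$, with $s,j>0$, such that for some $A>0$
\[
C(t):=1-s(t)=Ae^{rt}+O(e^{2rt}),\qquad j(t)=rAe^{rt}+O(e^{2rt})\qquad\text{as }t\to-\infty .
\]
For some $t_p$ we have $j'>0$ before $t_p$ and $j'<0$ after it. Moreover, $C/j$ is nondecreasing.
\end{lemma}

\begin{proof}
We solve $C=1-e^{-\beta*C}$ near $-\infty$ in the form $C=\xi+\xi^2Y(\xi)$, where $\xi=e^{rt}$ and $Y$ is bounded and holomorphic on $\{|\xi|<\eps\}$ and real for real $\xi$. Put $\mathcal SY(\xi)=\int_0^\infty\beta(a)e^{-2ra}Y(\xi e^{-ra})\,da$, so that $\|\mathcal S\|\le\hb(2r)<1$. The equation reads
\[
Y=\xi^{-2}\big(1-\xi-e^{-\xi-\xi^2\mathcal SY}\big)=\mathcal SY-\tfrac12+O(\eps).
\]
For small $\eps$, the right-hand side is a contraction of the ball of radius $M=1/(1-\hb(2r))$. Its fixed point satisfies $Y(0)=-M/2<0$. We continue the solution forward by Lemma~\ref{lem:wp}. It is smooth because $\beta$ has bounded variation, so that convolution with $\beta$ gains one derivative.

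Let $\Lambda=\beta*j$, $\eta=j'/j$ and $\rho=\Lambda'/\Lambda$. Then
\[
\eta=\rho-\Lambda,\qquad\eta'=\rho'-\rho\Lambda,\qquad\rho=\frac{\beta*(j\eta)}{\beta*j}.
\]
Near $-\infty$ we have $\eta\to r$ and $\eta'=2r^2Y(0)e^{rt}+O(e^{2rt})<0$. Let $(-\infty,t_1)$ be the maximal half-line on which $\eta'<0$. If $t_1=\infty$, then $\eta$ has exactly one zero $t_p$, because $j$ is integrable.

If $t_1<\infty$, then $\eta'(t_1)=0$, while $\rho'(t_1)\le0$ by (L2). Hence $\rho(t_1)\le0$ and $\eta(t_1)<0$, so $\eta$ has exactly one zero $t_p<t_1$. Suppose that it has a next zero $t_2>t_1$. Then (L1) with $\phi=j'$ gives $\rho(t_2)<0$, and so $\eta(t_2)<0$, which is absurd.

Finally, $C(t)/j(t)=\int_0^\infty j(t-a)/j(t)\,da$ is nondecreasing for $t\le t_p$ because $\eta$ decreases there. For $t\ge t_p$ it is nondecreasing because $j$ decreases.
\end{proof}

For a log-concave profile $b$, the occupancy $h=b*j$ of this epidemic tends to zero at $\pm\infty$. By (L1) applied to $h'=b*j'$, it has exactly one critical point, which is its maximum.

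Fix $\kappa_1,\kappa_2>0$ and let $b_0(a)=\int_0^ae^{-\kappa_1(a-x)}e^{-\kappa_2x}\,dx$. Up to a constant, this profile describes an exponential time to admission followed by an exponential stay. It is Lipschitz, with $b_0(0)=0$ and $(\log b_0)''<0$. Translate time so that $b_0*j$ peaks at $0$. We shall use profiles $b=b_0+\phi$, where $\phi\in C_c^\infty((0,\infty))$ is such that $b$ is positive and log-concave and $b*j$ still peaks at $0$.

Let $X_\nu$ be the space of continuous complex functions on $(-\infty,0]$ with finite norm $\sup e^{-\nu t}|c(t)|$. Define
\[
Kc=s\,(\beta*c),\qquad\cL c=\int_0^\infty b'(a)c(-a)\,da .
\]
Then $Kj=j$ and $\cL j=h'(0)=0$. For $\nu>r$ the norm of $K$ on $X_\nu$ is at most $\hb(\nu)<1$, so $\cM=\cL(I-K)^{-1}$ is a bounded functional on $X_\nu$. The \emph{switching function} is the continuous function
\[
\Phi(u)=\cM m_u,\qquad m_u(t)=\big(C(t)-C(u)\big)^+,\qquad u\in\R .
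\]
It vanishes for $u\ge0$. We shall see that $\Phi(u)$ is the reduction of the peak per unit of effort spent at time $u$.

\begin{lemma}\label{lem:osc}
The profile $b$ can be chosen as above, arbitrarily close to $b_0$ in $C^2$, so that for some $\lambda>0$ the function $\Phi-\lambda$ takes both signs on every half-line $(-\infty,u)$.
\end{lemma}

\begin{proof}
\emph{Step 1: choice of $b$.} For $\re p>0$ we have $Ce_p\in X_{r+\re p}$. So we can define
\[
c_p=e_p-\hb(p)(I-K)^{-1}(Ce_p),\qquad\text{which satisfies}\quad(I-K)c_p=(1-\hb(p))e_p .
\]
The function $p\mapsto\cL c_p$ is holomorphic for $\re p>0$, and
\begin{equation}\label{eq:Mep}
\cM e_p=\frac{\cL c_p}{1-\hb(p)}\qquad\text{for }\re p>r .
\end{equation}
The difference $j-rAc_r$ lies in $X_{2r}$ and is annihilated by $I-K$, so it vanishes. Hence $\cL c_r=0$.

We can arrange that $\cL c_{p_1}\ne0$. Indeed, there is a real $\phi\in C_c^\infty((0,\infty))$ with
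\[
\int\phi'(a)j(-a)\,da=0,\qquad\int\phi'(a)c_{p_1}(-a)\,da\ne0 .
\]
Otherwise $c_{p_1}$ would differ from a complex multiple of $j$ by a constant, and the constant would be zero because both functions vanish at $-\infty$. This is impossible, since $|c_{p_1}(t)|\sim e^{t\re p_1}$ and $\re p_1<r$. For small $\eps>0$ the profile $b=b_0+\eps\phi$ is log-concave, $0$ is still the critical point of $b*j$, and $\cL c_{p_1}\ne0$.

\emph{Step 2: oscillation.} For $\nu>r$, the norm of $m_u$ in $X_\nu$ is $O(e^{(r-\nu)u})$ as $u\to-\infty$. Thus, for $\re p>0$, the integral $\int_{-\infty}^0e^{pu}m_u\,du$ converges in $X_\nu$ when $r<\nu<r+\re p$. Integrating by parts,
\[
p\int_{-\infty}^0e^{pu}m_u(t)\,du=\int_{-\infty}^te^{pu}j(u)\,du=\frac{rA}{p+r}e_{p+r}(t)+E_p(t),
\]
where $E_p(t)=\int_{-\infty}^te^{pu}\big(j(u)-rAe^{ru}\big)\,du$. Since $E_p\in X_{2r+\re p}$, the function $\cM E_p$ is holomorphic for $\re p>-r$. By \eqref{eq:Mep},
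\[
Z(p):=p\int_{-\infty}^0e^{pu}\Phi(u)\,du=\frac{rA}{p+r}\,\frac{\cL c_{p+r}}{1-\hb(p+r)}+\cM E_p .
\]
This extends $Z$ meromorphically to $\re p>-r$, with a pole at $p_1-r$. There is no pole on the real interval $(-r,\infty)$. Indeed, the only zero of the denominator there is the simple zero $p=0$, and $\cL c_r=0$.

Put $\lambda=Z(0)\in\R$. The Laplace transform of $u\mapsto\Phi(-u)-\lambda$ is $(Z(p)-\lambda)/p$. It is regular on $(-r,\infty)$ and has a pole at $p_1-r$. Landau's theorem states that, for a function that is eventually nonnegative or eventually nonpositive, a finite abscissa of convergence is a singular point of the Laplace transform (\cite[Chapter II, Theorem 5b]{Wid}). If $\Phi-\lambda$ kept one sign near $-\infty$, the abscissa would therefore be at most $-r$, contradicting the pole. So $\Phi-\lambda$ takes both signs on every left half-line.

\emph{Step 3: $\lambda>0$.} By Lemma~\ref{lem:entire}, the function $m_u/j=(1-C(u)/C)^+\,C/j$ is nondecreasing. Since $K(j\psi)/j=\big(\beta*(j\psi)\big)/(\beta*j)$, property (L2) and the Neumann series show that $(I-K)^{-1}m_u=j\psi$ with $\psi$ nondecreasing. Using $\cL j=0$, we get
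\[
\Phi(u)=\int_0^\infty b'(a)j(-a)\big(\psi(-a)-\psi(-a_*)\big)\,da\ge0 .
\]
As $\Phi<\lambda$ somewhere, $\lambda>0$.
\end{proof}

\subsection{Structure of the optimal controls}

\begin{theorem}\label{thm:many}
Let Assumption~\ref{ass:root} hold, let $b$ be a log-concave profile given by Lemma~\ref{lem:osc}, and let $f=0$ and $T=\infty$. For every $N\ge1$ there are initial data with $s_0+\int d\mu=1$, constants $v_M,h_M>0$, and nondegenerate compact intervals
\[
I_1^-<I_1^+<I_2^-<\dots<I_N^-<I_N^+,
\]
the first of which begins at the initial time, with the following property. Problem \eqref{OCP} has an optimal control, and every optimal control equals $0$ a.e.\ on each $I_k^-$ and $v_M$ a.e.\ on each $I_k^+$.
\end{theorem}

\begin{proof}
We keep the origin of time at the uncontrolled peak. By Lemma~\ref{lem:osc} we can choose $L>0$, $d>0$ and intervals in $[-L,0]$ ordered as in the statement, with $I_1^-$ beginning at $-L$ and
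\[
\pm(\Phi-\lambda)\ge3d\quad\text{on }I_k^\pm .
\]
By continuity there are also nondegenerate intervals $U^\pm\subset[-L,0]$ on which $d\le\pm(\Phi-\lambda)\le2d$. The problem starts at time $-L$, with $s_0=s(-L)$ and $\mu(da)=j(-L-a)\,da$. Integrals below are over $[-L,\infty)$, and $H(v)=\sup_{t\ge-L}h^v(t)$.

\emph{Step 1: linearization of the peak.} Apply Lemma~\ref{lem:var} at $v=0$, with $W(t)=\int_{-L}^tw$. On $(-\infty,0]$ we get $m=\int w(u)m_u\,du$ and $c=Kc+m$. Hence $-\dot h(0)=\cL c=\int\Phi w$. We claim that for every $\eps>0$, if $v_M$ is small enough, then all integrable controls satisfy
\begin{equation}\label{eq:lin}
\Big|H(\tilde v)-H(v)+\int\Phi\,(\tilde v-v)\Big|\le\eps\int|\tilde v-v| .
\end{equation}
The derivative of $V\mapsto h^v(t)$, as a functional on $C([-L,1])$, depends continuously in norm on $(t,V)$. This is because $V\mapsto j$ is $C^1$ and $b$ is continuous. Moreover $\|\widetilde V-V\|_\infty\le\int|\tilde v-v|$. So, for small $v_M$, inequality \eqref{eq:lin} holds with $h(t)$ in place of $H$, for all $t$ in a fixed neighborhood of $0$. The uncontrolled occupancy has its only maximum at $0$. By Lemmas~\ref{lem:wp} and~\ref{lem:tail}, every $h^v$ therefore attains its maximum in that neighborhood when $v_M$ is small. Taking maxima proves \eqref{eq:lin}.

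\emph{Step 2: choice of the capacity.} Let $\bar v=v_M1_{\{\Phi>\lambda\}}$ and $h_M=H(\bar v)$. Since $\lambda>0$, the control $\bar v$ is supported in $[-L,0]$. It is feasible, so optimal controls exist by Proposition~\ref{prop:ex}. Any optimal $v$ satisfies $\int v\le\int\bar v\le Lv_M$ and $H(v)\le H(\bar v)$. Thus \eqref{eq:lin} gives
\[
\int|\Phi-\lambda|\,|\bar v-v|=\int(\Phi-\lambda)(\bar v-v)\le\int\Phi\,(\bar v-v)\le2\eps Lv_M .
\]
Fix $\eps<d/2$ with $2\eps L<d\min\{|U^-|,|U^+|\}$, and then fix $v_M$ as in Step 1. It follows that $v<v_M$ on a subset of $U^-$ of positive measure, and that $v>0$ on a subset of $U^+$ of positive measure.

\emph{Step 3: an exchange argument.} If $v>0$ on a subset of some $I_k^-$ of positive measure, move a small amount $\delta>0$ of effort from that subset to $U^-$. If $v<v_M$ on a subset of some $I_k^+$ of positive measure, move a small amount $\delta$ from $U^+$ to that subset. By Step 2, either change can be made within the bounds $[0,v_M]$. It leaves the cost unchanged and, by \eqref{eq:lin}, lowers $H$ by at least $(d-2\eps)\delta>0$. Multiplying the new control by a number slightly less than $1$ gives a feasible control that is cheaper than $v$. This contradiction proves the theorem.
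\end{proof}

\begin{remark}
In these examples the peak comparison of Theorem~\ref{thm:flat} also fails. Spending the effort of an optimal control as early as possible violates the ICU constraint, since otherwise it would give another optimal control.
\end{remark}

\subsection{The threshold}

\begin{cor}\label{cor:four}
Let $\omega$ be a gamma density with shape $\alpha\ge1$, or the density of a sum of $n$ independent exponential times with arbitrary rates. The following are equivalent.
\begin{enumerate}[leftmargin=*]
\item For every $R>0$ and every feasible problem \eqref{OCP} with $\beta=R\omega$ that satisfies Assumption~\ref{ass}, all optimal controls have the form $v_M1_{[0,\tau]}$.
\item $\alpha\le4$, respectively $n\le4$.
\end{enumerate}
If $\alpha>4$, the conclusion of Theorem~\ref{thm:many} holds whenever
\begin{equation}\label{eq:Ralpha}
R>\cos(2\pi/\alpha)^{-\alpha}.
\end{equation}
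If $n\ge5$, it holds for all large $R$.
\end{cor}

\begin{proof}
That (2) implies (1) follows from Theorem~\ref{thm:one} and Remark~\ref{rem:gamma}. All the densities considered are log-concave, so for the remaining assertions it suffices to find the root $p_1$ of Assumption~\ref{ass:root}. In the gamma case $\hb(p)=R(1+p/\sigma)^{-\alpha}$ for some $\sigma>0$. The root $p_1=\sigma(R^{1/\alpha}e^{2\pi i/\alpha}-1)$ has positive real part when $\alpha>4$ and \eqref{eq:Ralpha} holds. For a sum of exponential times the equation is $\prod_k(p+\sigma_k)=R\prod_k\sigma_k$. As $R\to\infty$ it has a root asymptotic to $(R\prod_k\sigma_k)^{1/n}e^{2\pi i/n}$, which is nonreal and has positive real part when $n\ge5$.
\end{proof}

The bound in \eqref{eq:Ralpha} equals $64$ for $\alpha=6$ and $16$ for $\alpha=8$. It is about $8.3$ for $\alpha=10$ and $2.7$ for $\alpha=20$. So moderate reproduction numbers suffice when the generation time is concentrated.

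\section{Conclusions}

Whether immediate vaccination is optimal under an ICU constraint depends on the shape of the generation time.
\begin{itemize}[leftmargin=*]
\item For kernels in $\cK$ and unimodal ICU profiles, earlier vaccination never raises the peak, and every optimal control is one initial campaign at the maximal rate. On the infinite horizon with linear costs the optimum is unique, and Theorem~\ref{thm:stop} gives its length.
\item For gamma generation times with shape at least $1$, this structure holds for all parameters exactly when the shape is at most $4$, that is, when the coefficient of variation is at least $1/2$. For sums of exponential times the limit is four stages.
\item Beyond this threshold, and for large enough $R$, there is no bound on the number of campaigns. Our examples use a small vaccination capacity, no running cost of occupancy, and an arbitrarily small perturbation of a standard ICU profile. We have not estimated how much waiting saves. For $\alpha>4$, the range of $R$ not covered by \eqref{eq:Ralpha} remains open.
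\end{itemize}

\end{document}
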